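# A lower bound on the minimum broadcast time with constant additive error in random graphs of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum broadcast time problem, a signal must be spread from a set of sources to all nodes of a graph, each informed node calling at most one neighbour per step. Ivanova, Haugland and Tvedt bound the optimum from below by means of the degree sequence, and prove that this bound dominates the Fibonacci bound. We give a polynomial-time lower bound that dominates their bound and the distance bound in every instance. For almost all graphs with any prescribed degrees between 3 and a constant, the new bound is within an additive constant of the optimum. If a positive fraction of the nodes have maximum degree and a positive fraction do not, the earlier bounds miss the optimum by a constant factor. In almost all regular graphs, the Fibonacci bound itself is attained up to an additive constant from every source. This determines, up to an additive constant, the best broadcast time of a network of given order and maximum degree.

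**Keywords:** Broadcasting; Linear Programming; Bounds; Random Graphs

## 1 Introduction

Broadcasting is the task of passing a signal from some nodes of a network to all the others. In the telephone model, time is discrete, and a node that holds the signal can call one neighbour in each step. The *minimum broadcast time* (MBT) problem asks for the least number of steps that suffices.

Since MBT is NP-hard, solution methods depend on bounds. Ivanova et al. (2021) solve an integer program for successive deadlines, beginning at a lower bound. They take the better of two bounds: the largest distance from the sources, and the optimum $\eta$ of a relaxation that retains only the node degrees. Their main theoretical result is that $\eta$ is a valid bound, no weaker than the logarithmic and Fibonacci bounds. Its distance from the optimum is assessed by experiment.

This paper makes three contributions. First, we define a linear programming bound $\lambda$ that is never weaker than any of these bounds. Second, we prove that its error is bounded by a constant in random graphs with prescribed degrees in $[3,\Delta]$. When the degrees are mixed, the error of the earlier bounds is of order $\log n$, as is the optimum itself. Third, we show that random regular graphs attain the Fibonacci bound up to a constant, from all sources at once.

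After a review of the literature, Section 2 gives definitions and states the results. The linear program is presented in Section 3. Section 4 bounds its value from below, and Section 5 constructs a matching broadcast. The bounds are compared in Section 6, and Section 7 concludes.

### 1.1 Literature overview

MBT is NP-hard, but is solved in trees by calling the most demanding subtree first (Slater et al., 1981). Bar-Noy et al. (2000) obtain an $O(\log n)$-approximation by linear programming, and Elkin and Kortsarz (2006) reach $O(\log n/\log\log n)$. Approximation within $3-\epsilon$ is NP-hard (Elkin and Kortsarz, 2005), so a constant additive error cannot be expected in all graphs. Exact and parameterised algorithms are given by Fomin et al. (2023) and Bonnet et al. (2026).

Fibonacci bounds go back to work on the design of bounded-degree networks (Liestman and Peters, 1988; Capocelli et al., 1990; Bermond et al., 1992). The constructions in those works have broadcast time of the right order. We know of no earlier construction that matches even the leading coefficient of the lower bound for a fixed degree. Dinneen et al. (2002) investigate the question experimentally. Fraigniaud and Harutyunyan (2026) study the related problem in which the number of edges is limited instead of the degree.

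Optimal broadcasting in random graphs of at least logarithmic average degree is treated by Frieze and Molloy (1994). In random regular graphs, Fountoulakis and Panagiotou (2010) analyse the protocol that calls neighbours at random.

Our proofs borrow several standard ideas. These are recursive distributional equations (Aldous and Bandyopadhyay, 2005), breadth-first exposure of random graphs (Bollobás and Fernandez de la Vega, 1982), and time-expanded networks (Ford and Fulkerson, 1958). The rule by which we order calls is a weighted analogue of the rule of Slater et al.

## 2 Network model and definitions

Let $G=(V,E)$ be a connected simple graph with $n$ nodes and degrees at most $\Delta$, where $\Delta\ge3$. Let $S\subsetneq V$ be a set of $\sigma\ge1$ sources. For $X\subseteq V$, let $N[X]$ consist of $X$ and its neighbours.

**Definition 1.** At time 0, the informed nodes are the sources. At each time $t\ge1$, every node informed earlier may call one neighbour, which is thereby informed. The least time by which all nodes can be informed is denoted $\tau=\tau(G,S)$.

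Redundant calls can be deleted, so allowing them does not affect $\tau$. Three known lower bounds are used below.

The *distance bound* is $sp=\max_v\operatorname{dist}(S,v)$.

The *Fibonacci bound* is $\mathrm{fib}=\min\{t:2\sigma\sum_{k\le t}f_k\ge n\}$. Here $f_k=0$ for $k\le0$, $f_1=1$, and $f_k=f_{k-1}+\dots+f_{k-\Delta+1}$ for $k\ge2$. Let $\varphi\in(1.6,2)$ be the solution of $\sum_{i=1}^{\Delta-1}\varphi^{-i}=1$. By induction $f_k\le\varphi^{k-1}$, and hence $\mathrm{fib}\ge\log_\varphi(n/\sigma)-4$.

The *degree bound* $\eta$ is the output of Algorithm 2 of Ivanova et al. (2021), who prove that $\mathrm{fib}\le\eta\le\tau$. Their algorithm ignores adjacency and informs the non-sources in order of non-increasing degree. Each source $s$ makes $\deg s$ consecutive calls, and each other node $v$ makes $\deg v-1$. Let $n_i$ be the number of non-sources of degree greater than $i$. Counting the $i$-th calls for each $i$ shows that $\eta=\min\{t:\mu_t\ge n-\sigma\}$, where $\mu_0=0$ and

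$$\mu_t=\sum_{s\in S}\min\{\deg s,t\}+\sum_{i=1}^{t}\min\{n_i,\mu_{t-i}\}.\tag{1}$$

**Definition 2.** Fix $\Delta$. Prescribe degrees in $[3,\Delta]$, with even sum, for $n$ labelled nodes, and prescribe a source set of size $\sigma=n^{o(1)}$. A *random instance* is obtained by drawing $G$ uniformly from the simple graphs with these degrees.

We write *whp* for "with probability tending to 1 as $n\to\infty$". The bound $\lambda$ is defined in Section 3.

**Theorem 1.** *The bound $\lambda$ is computable in polynomial time, and every instance satisfies $\max\{\eta,sp\}\le\lambda\le\tau$. Moreover, for every $\Delta\ge3$ there is a constant $C$ such that the following hold.*

1. *A random instance whp satisfies $\tau\le\lambda+C$.*
2. *Suppose that at least $\alpha n$ nodes have degree $\Delta$ and at least $\alpha n$ have smaller degree, where $\alpha>0$ is fixed. Then a random instance whp satisfies $\lambda\ge(1+c)\max\{\eta,sp\}$, where $c=c(\alpha,\Delta)>0$.*
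3. *A random $\Delta$-regular graph whp satisfies $\tau(G,\{s\})\le\mathrm{fib}+C$ for all $s\in V$ simultaneously.*

**Corollary 2.** *For fixed $\Delta\ge3$, the minimum of $\max_s\tau(G,\{s\})$ over all $n$-node graphs with degrees at most $\Delta$ is $\log_\varphi n+O(1)$.*

For $\Delta=3$, this value is $(1.4404\ldots)\log_2n+O(1)$.

### 2.1 The pairing model

In all probabilistic statements, $n$ is large and implicit constants depend only on $\Delta$, unless indicated otherwise.

Give each node $v$ a set of $\deg v$ *stubs*, and pair all stubs uniformly at random. The resulting multigraph is simple with probability bounded away from zero. Conditioned on being simple, it is uniform (Bollobás, 1980; Janson, 2009). It therefore suffices to bound failure probabilities in this model.

To *expose* an unpaired stub is to reveal its partner. Given all earlier exposures, the partner is uniform among the other unpaired stubs. During the first $n/2$ exposures, a given set of $a$ such stubs is thus hit with probability between $a/(\Delta n)$ and $a/n$.

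If each of $k$ trials succeeds with conditional probability at most $p\le1$, the number $Y$ of successes satisfies the standard bounds

$$\Pr(Y\ge y)\le2^kp^y,\qquad\text{and}\qquad\Pr(Y\ge y)\le2^{-y}\ \text{ if } y\ge6kp.\tag{2}$$

Put $\varepsilon=(2-\varphi)/4<1/10$.

**Lemma 3.** *There is a constant $\delta>0$ such that whp $|N[X]|\ge(2-\varepsilon)|X|$ for all $X$ with $|X|\le\delta n$, and the diameter is at most $\log_\varphi n$.*

*Proof.* By (2), the expected number of $k$-sets spanning at least $(1+\varepsilon/3)k$ edges is at most

$$\binom nk2^{\Delta k}(\Delta k/n)^{(1+\varepsilon/3)k}\le\big(O(1)(k/n)^{\varepsilon/3}\big)^k.$$

For small $\delta$, the sum over $1\le k\le(\Delta+1)\delta n$ is $o(1)$. If no such set exists, a set $X$ with $|X|\le\delta n$ meets at least $(2-\varepsilon/3)|X|$ edges. All of them lie in $N[X]$, which gives the expansion.

For two nodes $u,v$, make $k=\lceil\sqrt n\ln n\rceil$ exposures in breadth-first order from $u$. The sparsity just shown leaves at least $3k/(1+\varepsilon/3)-2k\ge k/2$ unpaired stubs at the discovered nodes. A search of the same length from $v$ misses these nodes with probability at most $\exp(-k^2/(2\Delta n))=o(n^{-2})$. By expansion, each search has depth at most $\log_{2-\varepsilon}k+O(1)$. Since $2-\varepsilon>\varphi$, the diameter bound follows. ∎

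## 3 A linear programming model

The degree relaxation lets a node call any other node. The following model respects adjacency, and also records which incoming call enables each outgoing call.

Replace every edge by two opposite *real* arcs, and add a *dummy* arc $e_s$ entering each source $s$. For a real arc $e=(u,v)$, let $\Gamma(e)$ be the set of arcs leaving $v$, except $(v,u)$. Let $\Gamma(e_s)$ be the set of all arcs leaving $s$.

The variable $x_e^k$ represents a call along $e$ at time $k\ge0$. For $f\in\Gamma(e)$ and $1\le i\le|\Gamma(e)|$, the variable $y_{ef}^{ki}$ represents a call along $e$ at time $k$ followed by one along $f$ at time $k+i$. Variables with other indices are zero. A *fractional schedule* is a non-negative, finitely supported solution of

$$
\begin{aligned}
&x_{e_s}^0=1 &&\text{for all } s\in S, &&\text{(3a)}\\
&\textstyle x_f^k=\sum_{e,i}y_{ef}^{k-i,i} &&\text{for all real } f \text{ and all } k, &&\text{(3b)}\\
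&\textstyle x_e^k\ge\sum_fy_{ef}^{k1}\ge\sum_fy_{ef}^{k2}\ge\cdots &&\text{for all } e,k, &&\text{(3c)}\\
&\textstyle x_e^k\ge\sum_iy_{ef}^{ki} &&\text{for all } e,f,k, &&\text{(3d)}\\
&\textstyle\sum_{e\text{ entering }v}\sum_kx_e^k\le1 &&\text{for all } v\in V. &&\text{(3e)}
\end{aligned}
$$

**Definition 3.** The bound $\lambda$ is the least $t$ for which some fractional schedule has $\sum_e\sum_{k\le t}x_e^k=n$.

**Proposition 4.** *Every instance satisfies $\max\{\eta,sp\}\le\lambda\le\tau$, and $\lambda$ is computable in polynomial time.*

*Proof.* Take an optimal broadcast, delete redundant calls, and let every node make its remaining calls without idling. This is an integral solution of (3), so $\lambda\le\tau<n$. Deleting all calls after time $t$ preserves (3). Each value of $t$ is therefore tested by a linear program of polynomial size.

By induction on $k$, a real arc $f$ with $x_f^k>0$ has its tail within distance $k-1$ of $S$. Hence $\lambda\ge sp$.

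Let $M_t$ be the sum of $x_f^k$ over real arcs $f$ and times $k\le t$. By (3c), a source $s$ contributes at most $\min\{\deg s,t\}$. By (3c) and (3e), the $i$-th calls of the non-sources contribute at most $\min\{n_i,M_{t-i}\}$. Comparison with (1) gives $M_t\le\mu_t$ by induction, so $\lambda\ge\eta$. ∎

## 4 Lower bounds

The Fibonacci bound rests on the growth rate $\varphi$ of broadcasting in a regular tree. We first find the corresponding rate $\rho$ for an arbitrary degree distribution. We then derive arc weights that limit every fractional schedule to this rate.

### 4.1 The growth rate

Let $D+1$ be the degree of the node that owns a uniformly random stub. Thus $2\le D\le\Delta-1$. For $\rho>1$ and a non-negative vector $z$ with entries $z_{(1)}\ge z_{(2)}\ge\cdots$, put

$$\Phi(z)=\sum_i\rho^{-i}z_{(i)}.$$

No other ordering of the entries gives a larger sum. Hence $\Phi$ is monotone and subadditive, and $|\Phi(z)-\Phi(z')|\le\Phi(|z-z'|)\le\sum_i|z_i-z_i'|$.

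Consider the equation in distribution

$$W\overset{d}{=}\Phi(W^1,\dots,W^D),\tag{4}$$

where the $W^i$ are independent copies of $W$, independent of $D$. By Kolmogorov's extension theorem, any solution can be realised on the Galton–Watson tree with offspring distribution $D$, as follows. Each node $v$ has a label $W^v$, equal to $\Phi$ of the labels of its children. Given the tree down to depth $h$, the labels at depth $h$ are independent copies of $W$.

Write $W$ for the root label, and $W_h$ for its conditional expectation given the unlabelled tree down to depth $h$.

**Lemma 5.** *For some $\rho\in(3/2,\varphi]$, equation (4) has a positive solution with mean 1 such that, for all $p\ge1$ and $h\ge0$,*

$$\|W\|_p=O_p(1),\qquad\|1/W\|_p=O_p(1),\qquad\|W-W_h\|_p=O_p(\theta^h).$$

*Here $\theta<1$ depends only on $\Delta$.*

*Proof.* **Existence.** Fix $p_0\ge2$ with $\Delta^{1/p_0}\le9/8$. Let $Z_1,Z_2,\dots$ be independent copies of a variable $Z\ge0$. For $\rho\ge3/2$, we have $\Phi(Z_1,\dots,Z_D)\le\frac23Z_{(1)}+\frac43Z_{(2)}$. Moreover, $Z_{(1)}^p\le\sum_iZ_i^p$ and $Z_{(2)}^p\le\sum_{i<k}(Z_iZ_k)^{p/2}$. For $p\ge p_0$, this gives

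$$\|\Phi(Z_1,\dots,Z_D)\|_p\le\tfrac34\|Z\|_p+2\|Z\|_{p/2}.\tag{5}$$

Let $\mathcal K$ be the set of laws on $[0,\infty)$ with mean 1 and $\|Z\|_p\le8^{p-1}$ for all $p\ge p_0$. It is non-empty, convex and weakly compact.

For a law in $\mathcal K$, the mean of $\Phi(Z_1,\dots,Z_D)$ decreases strictly in $\rho$. It is at least $10/9$ at $\rho=3/2$, and below 1 at $\rho=\Delta$. Choose $\rho$ so that the mean is 1, and map the law of $Z$ to that of $\Phi(Z_1,\dots,Z_D)$. By uniform integrability, both $\rho$ and the image depend continuously on the law.

Hölder's inequality gives $\|Z\|_{p/2}\le\|Z\|_p^{(p-2)/(p-1)}\le8^{p-2}$. By (5), the image therefore lies in $\mathcal K$. The Schauder–Tychonoff theorem yields a fixed point $W$, and its moments are bounded as claimed.

**The range of $\rho$.** Let every node of the tree call its children in order of decreasing label, and let $t(v)$ be the time at which $v$ is informed. Then

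$$W=\sum_{v\text{ at depth }h}\rho^{-t(v)}W^v.\tag{6}$$

The largest label $W_h^*$ at depth $h$ satisfies $\|W_h^*\|_p=O_p(\Delta^{h/p})$. Taking expectations in (6) gives $1\le(\sum_{i=1}^{\Delta-1}\rho^{-i})^h\,O_p(\Delta^{h/p})$. Letting first $h$ and then $p$ tend to infinity shows that $\rho\le\varphi$.

**Negative moments.** Since $W\ge\frac12\max\{W^1,W^2\}$, we have $\Pr(W\le z)\le\Pr(W\le2z)^2$. By the Paley–Zygmund inequality, $\Pr(W\le\frac12)\le1-c'$ for some $c'=c'(\Delta)>0$. Thus $\Pr(W\le2^{-k-1})\le(1-c')^{2^k}$, which bounds all negative moments.

**Approximation.** Resample one label $W^v$ at depth $h$, and recompute the labels above it. The old ordering remains available, so the root label decreases by at most $\rho^{-t(v)}W^v$. Since $t(v)\ge h$, equation (6) shows that the squares of these bounds sum to at most $\rho^{-h}W_h^*W$.

The Efron–Stein inequality bounds the variance of a function of independent variables by the expected sum of such squared decreases. Applied conditionally on the tree down to depth $h$, it gives

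$$\|W-W_h\|_2^2\le\rho^{-h}\|W_h^*\|_{p_0}\|W\|_2=O((3/4)^h).$$

Let $E_h$ be the absolute change of the root label when all labels at depth $h$ are resampled. Then $\|E_h\|_2^2=2\|W-W_h\|_2^2$, and all moments of $E_h$ are bounded. By Cauchy–Schwarz, $\|E_h\|_{p_0}=O(\theta^h)$ with $\theta=(3/4)^{1/(2p_0)}>3/4$.

Now $E_{h+1}$ is at most $\Phi$ of $D$ independent copies of $E_h$. For $p\ge p_0$, inequality (5) therefore gives

$$\|E_{h+1}\|_{2p}\le\tfrac34\|E_h\|_{2p}+2\|E_h\|_p.$$

By repeatedly doubling $p$, we get $\|E_h\|_p=O_p(\theta^h)$ for all $p$. Finally, $\|W-W_h\|_p\le\|E_h\|_p$ by Jensen's inequality. ∎

For $\Delta$-regular graphs, we take the solution $W\equiv1$, $\rho=\varphi$.

### 4.2 Arc weights

The following constants depend only on $\Delta$. Put $\beta=2-3\varepsilon>\varphi$, and choose positive $\gamma,\zeta,\xi$ with

$$\varphi\le\beta^{1-8\gamma},\qquad\Delta^{2\gamma}\le(3/2)^{1/10},\qquad\zeta=\frac{\gamma}{100\Delta},\qquad\xi\le\frac\zeta2,\qquad\theta^\zeta\le2^{-3\xi}.$$

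Let $j_0$ be a sufficiently large integer constant. Define

$$J=\lfloor2\log_\rho n\rfloor,\qquad h_j=\lfloor\zeta j\rfloor,\qquad H=h_J,\qquad L=\lfloor\gamma\log_\rho n\rfloor.$$

Since $\Delta\le\rho^\Delta$, we have $\Delta^{h_j}\le\rho^{\gamma j/100}$ and $\Delta^H\le n^{\gamma/50}$. Also $\Delta^{2L}\le n^{1/10}$ and $H+2\le L$.

In a pairing, identify a real arc with the stub at its tail. The *tree of $e$* has root $e$, and the children of a node $f$ are the arcs in $\Gamma(f)$. Let $w_h(e)$ be the value of $W_h$ on this tree. Then $0<w_h(e)\le\Delta^h$ by (6). Write $w=w_H$ and $\Phi w(e)=\Phi(w(f):f\in\Gamma(e))$.

For $j\le J$, put

$$\operatorname{err}_j(e)=|w(e)-\Phi w(e)|+2\sum_{f\in\Gamma(e)}|w(f)-w_{h_j}(f)|.$$

If $f_1,f_2,\dots$ lists $\Gamma(e)$ in order of decreasing $w_{h_j}$, then

$$w(e)-\operatorname{err}_j(e)\le\sum_i\rho^{-i}w(f_i)\le\Phi w(e)\le w(e)+\operatorname{err}_j(e).\tag{7}$$

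A real arc is *$j$-typical* if $\rho^{-\xi j}\le w(e)\le\rho^{\xi j}$ and $\operatorname{err}_j(e)\le\rho^{-2\xi j}$. In that case $\operatorname{err}_j(e)\le\rho^{-\xi j}w(e)$. The *cost* of a real arc is $1+w(e)+\Phi w(e)$.

Let $P=\sum_{s\in S}\Phi w(e_s)$, and let $T$ be the least integer with $\rho^TP\ge n$. We shall prove that both $\lambda$ and $\tau$ equal $T+O(1)$. **In Sections 4 and 5, whenever a time $t$ is given, $j$ denotes $T-t$.** Put

$$q_j=n\rho^{-j},\qquad a_j=\lfloor q_j\rho^{-\zeta j}\rfloor,\qquad b_j=q_j\rho^{-2\zeta j}.$$

Note that $q_j\le\rho^tP<2q_j$.

**Definition 4.** An instance is *tame* if the following hold.

- (T1) $G$ is simple and has the properties in Lemma 3.
- (T2) $1/(2\sigma\ln n)\le P\le\sigma\ln n$.
- (T3) For $0\le t\le T-j_0$, the arcs that are not $j$-typical and have their tail within distance $t$ of $S$ have total cost at most $b_j$.
- (T4) Either (a) the edges with an end within distance $2L$ of $S$ form a forest with one source in each component, or (b) $G$ is $\Delta$-regular, $\sigma=1$, and these edges contain at most one cycle.

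Condition (T2) implies

$$T=(1+o(1))\log_\rho n\le J,\qquad b_j\ge n^{\gamma/2}\ \text{ whenever } t\ge L.\tag{8}$$

**Lemma 6.** *A random instance is whp tame. In a random $\Delta$-regular graph, whp all single-source instances are tame.*

*Proof.* The edges in (T4) are found by a search with $k\le n^{1/10+o(1)}$ exposures. Some exposure ends at a node already discovered with probability $O(k^2/n)=o(1)$. Two do so with probability $O(k^4/n^2)=o(1/n)$. Thus (T4a) holds whp for the given $S$, and in the regular case (T4b) holds whp for all single sources. In the regular case, $w\equiv1$ and every arc is typical, so the second assertion follows.

In the general case, call $e$ *good* if its tail and the heads of the arcs in its tree, down to depth $H+1$, are all distinct. Exposing this tree takes $O(\Delta^H)$ steps. In each step, the probability of reaching a new node of a given degree is at most $1+O(\Delta^H/n)$ times the corresponding probability for $D$. Hence, for any non-negative function $g$ of the tree down to depth $H+1$,

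$$\mathbb E\big[g(e)\mathbf 1_{e\text{ good}}\big]\le2\,\mathbb E_{\mathrm{GW}}[g],\tag{9}$$

where the right-hand side refers to the Galton–Watson tree.

The expected number of arcs that are not good is $O(\Delta^{2H})$, and each costs $O(\Delta^H)$. Their total cost is therefore whp at most $n^{\gamma/10}$. Under (T4a), none of them has its tail within distance $L$ of $S$.

By Jensen's inequality, all moments of $W_H$ and $1/W_H$ are bounded. By (9) and Markov's inequality, the sum of $w(f)+1/w(f)$ over the arcs with tail in $S$ is whp at most $\sigma\ln n$. This gives (T2).

On the Galton–Watson tree, the root label equals $\Phi$ of the labels of its children. Lemma 5 thus gives $\|\operatorname{err}_j\|_p=O_p(\theta^{h_j})=O_p(\rho^{-3\xi j})$. By Markov's inequality with $p=8/\xi$, the root fails to be $j$-typical with probability $O(\rho^{-8j})$.

Let $Y_j$ be the total cost of the good arcs that are not $j$-typical. By Cauchy–Schwarz and (9), $\mathbb EY_j=O(n\rho^{-4j})$. We claim that whp

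$$Y_j\le n\rho^{-2j}\le b_j/2\qquad(j_0\le j\le J).$$

For $j>\ln\ln n$, this follows from Markov's inequality and a union bound. For smaller $j$, we use the switching inequality (Wormald, 1999, Theorem 2.19). It states that if exchanging partners between two pairs changes a function of a random pairing of $N$ stubs by at most $\kappa$, then the function deviates from its mean by $z$ or more with probability at most $2\exp(-z^2/(N\kappa^2))$. An exchange affects the truncated trees of $O(\Delta^H)$ arcs, so $\kappa=O(\Delta^{2H})$. Taking $z=n\rho^{-2j}/2$ proves the claim.

Arcs that are not good enter (T3) only for $t>L$. By (8), their cost is then at most $b_j/2$. ∎

### 4.3 A bound on fractional schedules

The *potential* of a fractional schedule at time $t$ is the discounted weight of the calls that informed nodes have yet to make:

$$P_t=\sum_{e,f}\ \sum_{k\le t<k+i}\rho^{-k-i}\,y_{ef}^{ki}\,w(f).$$

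For $t\ge1$, constraint (3b) gives $\sum_ex_e^tw(e)\le\rho^tP_{t-1}$ and

$$P_t-P_{t-1}=\rho^{-t}\sum_e\Big(\sum_{f,i}\rho^{-i}y_{ef}^{ti}w(f)-x_e^tw(e)\Big),\tag{10}$$

where $e$ ranges over the real arcs.

**Proposition 7.** *In a tame instance, every fractional schedule satisfies*

$$\sum_ex_e^tw(e)\le4q_j\quad\text{and}\quad\sum_ex_e^t\le5q_j\rho^{\xi j}\qquad(1\le t\le T-j_0).$$

*Consequently, $\lambda>T-j_0$.*

*Proof.* By (3c) and (3d), the matrix $(y_{ef}^{ti})_{f,i}$ is $x_e^t$ times a doubly substochastic matrix. The latter is a convex combination of partial permutation matrices. Hence

$$\sum_{f,i}\rho^{-i}y_{ef}^{ti}w(f)\le x_e^t\,\Phi w(e).$$

In particular, $P_0\le P$. In (10), apply (7) to the $j$-typical arcs. To the other arcs, apply $x_e^t\le1$ and (T3). This gives

$$P_t\le(1+\rho^{-\xi j})P_{t-1}+\rho^{-t}b_j\le(1+\rho^{-\xi j})P_{t-1}+\rho^{-2\zeta j}P.$$

The error terms are summable over $j\ge j_0$, and $j_0$ is large. Therefore $P_t\le2P$ throughout, and the first inequality follows.

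Typical arcs have weight at least $\rho^{-\xi j}$, and at most $b_j$ other arcs are in use at time $t$. This proves the second inequality. Summing it, we get

$$\sum_e\sum_{t\le T-j_0}x_e^t\le\sigma+5n\sum_{j\ge j_0}\rho^{-(1-\xi)j}<n.\qquad∎$$

## 5 Upper bounds

The broadcast has two parts. A greedy schedule grows at rate $\rho$, but leaves a small share of its branches unused. These branches then serve the regions that the greedy schedule misses. The following observation lets us combine the two parts.

**Observation 8.** *Prescribe at most one call for each node and each time. There is a broadcast with two properties. If the sender of a call prescribed for time $k$ is informed by time $k-1$, then its recipient is informed by time $k$. All neighbours of a node are informed at most $\Delta$ steps after that node.*

*Proof.* Let an informed node make its prescribed call if there is one and the recipient is uninformed. Otherwise, let it call any uninformed neighbour. ∎

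### 5.1 A construction method

The construction grows a forest rooted at $S$ while exposing the pairing. To *open* a node of the forest is to expose its unpaired stubs one by one. If the partner belongs to a node outside the forest, that node is added as a child. Otherwise the exposure is a *collision*, and both its end nodes become *spoiled*. A node is *clean* if its current subtree has no spoiled node.

**Algorithm 1** (given $S$ and an integer $T$ with $j_0\le T\le J$).

*Step 0.* Open the sources. Each source schedules calls to its children at times $1,2,\dots$.

*Step $t=1,\dots,T-j_0$.* Let $F_t$ be the set of nodes scheduled to be called at time $t$.

1. If $t>L$, *reserve* $\min\{a_j,|F_t|\}$ nodes of $F_t$. They schedule no calls.
2. For each unreserved $v\in F_t$, open $v$ and, level by level, its descendants at most $h_j$ levels below it.
3. Each unreserved $v\in F_t$ schedules calls to its children at times $t+1,t+2,\dots$. If $v$ is clean, the calls are ordered by decreasing $w_{h_j}$.

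All remaining choices are made by node and stub labels. For a clean node, the required values of $w_{h_j}$ are determined by the exposed pairs. For fixed $T$, the unexposed pairing therefore stays uniform.

The value of $T$ in Section 4.2 depends on the graph. We estimate probabilities for each fixed $T\le J$, and then take a union bound over $T$.

Let $U_t$ be the node set of the forest after step $t$. A node added in step $t$ lies within distance $h_j+1$ of a node informed by time $t$, and $\Delta(h_j+1)\le\gamma j$. In any broadcast given by Observation 8 whose prescriptions include the scheduled calls, it follows that

$$\text{all nodes of }U_t\text{ are informed by time }T-(1-\gamma)j.\tag{11}$$

**Lemma 9.** *Outside an event of probability $O(n^{-3})$, a tame instance has the following properties for all $t\le T-j_0$.*

1. *$|U_t|\le n\rho^{-(1-\gamma)j}$.*
2. *If $t>L$, then steps $0,\dots,t$ determine a set $A_t$ of at least $a_j-b_j$ stubs that are unpaired after step $t$. They belong to distinct nodes of $U_t$, none of which is ever opened.*

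*Proof.* The scheduled calls form a fractional schedule, so Proposition 7 gives $|F_t|\le5q_j\rho^{\xi j}$. Step $t\ge1$ adds at most $|F_t|\Delta^{h_j+1}\le5\Delta n\rho^{-(1-\gamma/2)j}$ nodes. Since $|U_0|=n^{o(1)}$, summation proves part 1.

By (2), with probability $1-n^{-\omega(1)}$, for every $k\le n/2$ the first $k$ exposures include at most $6\Delta k(\sigma+k)/n+\ln^2n$ collisions. At most $\Delta|U_t|$ exposures are made by step $t$. For $t>L$, part 1 and (8) thus bound the number of spoiled nodes by

$$O(q_j\rho^{-(1-2\gamma)j})+2\ln^2n\le b_j.$$

Under (T4a), there are no collisions for $t\le L$. The nodes of $F_t$ have disjoint subtrees, so in both situations at most $b_j$ of them fail to be clean.

We next bound the potential from below. Any order in step 0 gives $P_0\ge2^{-\Delta}P$. In the two situations above, the arcs entering $F_t$ reduce the sum in (10) by at most the following amounts:

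- $4q_j\rho^{-\xi j}$ for typical arcs entering clean unreserved nodes, by (7) and Proposition 7;
- $(a_j+b_j)\rho^{\xi j}$ for the other typical arcs;
- $b_j$ for arcs that are not typical, by (T3).

Since $\zeta\ge2\xi$, we obtain $P_t\ge P_{t-1}-7\rho^{-\xi j}P$.

It remains to treat the steps $t\le L$ under (T4b). They contain at most one collision. As $G$ is simple, the source has $\Delta\ge3$ children, and one of them stays clean. Here $w\equiv1$ and $\sum_{i=1}^{\Delta-1}\rho^{-i}=1$, so that branch keeps its potential. Hence $P_t\ge\rho^{-\Delta}\ge2^{-\Delta-1}P$ for $t\le L$.

In all cases, the choice of $j_0$ gives $P_t\ge2^{-\Delta-2}P$ throughout. The calls scheduled before step $t$ for times $t$ or later therefore have total weight at least $2^{-\Delta-2}q_j$. By (T3), their number is at least

$$(2^{-\Delta-2}q_j-b_j)\rho^{-\xi j}\ge\Delta a_j.$$

Each of their senders makes a call at time $t$, so $|F_t|\ge a_j$.

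For $t>L$, at least $a_j-b_j$ of the nodes reserved in step $t$ are thus clean after that step. Choose a leaf in the subtree of each. An opened, unspoiled node has children, so this leaf is unopened and has an unpaired stub. Put one such stub in $A_t$. No later step opens a node in the subtree of a reserved node. ∎

### 5.2 Reaching the remaining nodes

A signal following a single path advances one edge per step. Neighbourhoods grow at a rate close to 2, which exceeds $\rho$. This leaves time to route signals from the sets $A_t$ to the missed regions. Menger's theorem will show that all these routes can be used together.

**Proposition 10.** *There is a constant $R$ such that the probability that the instance is tame and $\tau>T+1+2R\Delta$ is $O(n^{-3})$.*

*Proof.* Put $K=20/\gamma$ and $i_0=\lceil\log_{3/2}((K+1)/\varepsilon)\rceil$. Choose an integer $R$ that is large compared with all earlier constants. Consider a tame instance with the properties in Lemma 9.

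Let $U^*=U_{T-j_0}$. Let $B$ be a maximal set of nodes at distance more than $R$ from $U^*$ and more than $2R$ from each other. The balls of radius $R$ around these nodes are disjoint, so $|B|\le n/R$. Every node is within distance $2R$ of $U^*\cup B$. By (11) and Observation 8, it suffices to inform $B$ by time $T+1$.

**Reduction to a cut.** Form a digraph on the pairs $(v,k)$ with $v\in V$ and $0\le k\le T+1$. If $v$ has no scheduled call to make at time $k+1$, add arcs from $(v,k)$ to $(v',k+1)$ for all $v'\in N[\{v\}]$. A pair $(v,k)$ is a *start* if (11) guarantees that $v$ is informed by time $k$. The *sinks* are the pairs $(b,T+1)$ with $b\in B$.

Suppose that there are $|B|$ disjoint paths from starts to sinks. Prescribe their moves as calls, in addition to the scheduled calls. No node gets two calls to make at the same time, so Observation 8 informs $B$ by time $T+1$.

Otherwise, by Menger's theorem, a set of fewer than $|B|$ pairs meets all paths from starts to sinks. Let $B'\subseteq B$ correspond to the sinks outside this cut, and let $m=|B'|\ge1$. Let $Z\subseteq V$ consist of the first coordinates of the non-sink pairs in the cut. Then $|Z|<m$.

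The closed neighbourhoods of the nodes of $B'$ are disjoint, so $|N[B']|\ge4m$. Choose $X_0\subseteq N[B']\setminus Z$ with $|X_0|=3m$. We shall find a path through $X_0$ that avoids the cut.

**Estimates for all possible cuts.** For each $m$ with $1\le m\le n/R$, put

$$\ell=\log_\rho(n/m),\qquad t_1=T-\lceil(1-3\gamma)\ell\rceil,\qquad t_2=T-\lceil2\gamma\ell\rceil,\qquad M=\lfloor n\rho^{-\gamma\ell}\rfloor.$$

The number $\ell\ge\log_\rho R$ is large, and (8) gives $L<t_1<t_2\le T-j_0$. Write $U=U_{t_2}$ and $A=A_{t_1}$. Lemma 9 implies

$$|U|\le M,\qquad|A|\ge\tfrac14m\rho^{(3\gamma-\zeta)\ell}\ge4m\rho^{2\gamma\ell}.\tag{12}$$

The estimates below use only (12), which is decided by steps $0,\dots,t_2$. We do not condition on tameness.

Under (12), at most $\Delta M$ exposures take place up to step $t_2$. Each one after step $t_1$ hits $A$ with probability at most $|A|/n$. By (2), the probability that (12) holds and at least half of $A$ is paired by step $t_2$ is at most $2^{-|A|/2}\le(m/n)^{5m}$.

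Condition on a history up to step $t_2$ in which (12) holds and at least half of $A$ is unpaired. Fix *arbitrary* sets $Z$ and $X_0$ with $|Z|<m$, $|X_0|=3m$ and $X_0\cap(U\cup Z)=\emptyset$. Let $A'$ consist of the unpaired stubs of $A$ at nodes outside $Z$. Then $|A'|\ge m\rho^{2\gamma\ell}$.

Define $X_{i+1}=N[X_i]\setminus(U\cup Z)$. In stage $i=0,1,\dots$, expose the unpaired stubs at $X_i$. Stop as soon as $M$ exposures have been made in total. Consider two events.

- (E1) For some $k\ge1$, at least $\varepsilon k/\Delta+Km$ of the first $k$ exposures end in $U$.
- (E2) All $M$ exposures are made, and none hits $A'$.

An exposure ends in $U$ with probability at most $\Delta M/n\le p$, where $p=\rho^{-\gamma\ell/2}$. By (2),

$$\Pr(\mathrm{E1})\le p^{Km}\sum_{k\ge1}(2p^{\varepsilon/\Delta})^k\le(m/n)^{10m}.$$

Furthermore,

$$\Pr(\mathrm{E2})\le\exp\Big(-\frac{M|A'|}{\Delta n}\Big)\le\exp\Big(-\frac{m\rho^{\gamma\ell}}{2\Delta}\Big)\le(m/n)^{10m}.$$

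There are at most $(3n/m)^{4m}\le(n/m)^{5m}$ choices of $(X_0,Z)$. The total failure probability for given $m$ and $T$ is therefore at most $3(m/n)^{5m}\le3n^{-5}$. Summing over $m$ and $T$ gives $O(n^{-3})$. Assume from now on that none of these failures occurs.

**A path avoiding the cut.** Return to the sets $X_0$ and $Z$ obtained from the cut. Suppose that stage $i$ is completed with fewer than $M$ exposures in total. All stubs at $X_i$ were unpaired when the search began, so $|X_i|\le M\le\delta n$. Let $e_i$ be the number of edges between $X_i$ and $U$. Lemma 3 gives

$$|X_{i+1}|\ge(2-\varepsilon)|X_i|-m-e_i.$$

For $i<i_0$, we have $e_i=0$, because $B$ is at distance more than $R$ from $U$. Hence $|X_{i+1}|\ge\frac32|X_i|$ in these stages, and $|X_{i_0}|\ge(K+1)m/\varepsilon$ if they are all completed.

For $i\ge i_0$, at most $\Delta|X_i|$ exposures have been made. As (E1) does not occur, $e_i\le\varepsilon|X_i|+Km$. It follows that $|X_{i+1}|\ge(2-3\varepsilon)|X_i|=\beta|X_i|$.

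The search therefore makes its $M$-th exposure no later than stage $i_0+\lceil\log_\beta(n/m)\rceil$. As (E2) does not occur, it hits $A'$. We obtain a path from a node $a\in U_{t_1}\setminus Z$, which is never opened, to a node $v\in X_0$. Its other nodes lie outside $U\cup Z$, and its length is at most

$$i_0+2+(1-8\gamma)\ell\le(1-7\gamma)\ell.$$

By (11), the pair $(a,\lceil T-(1-4\gamma)\ell\rceil)$ is a start. Follow the path from this pair. It reaches $v$ by time $T-3\gamma\ell+1\le t_2$. All these moves are arcs of the digraph, since $a$ has no scheduled calls to make, and nodes outside $U$ have none up to time $t_2$.

Since $v\notin U^*$, the path can wait at $v$ until time $T$, and then step to a sink $(b,T+1)$ with $b\in B'$. Its pairs before the sink have first coordinates outside $Z$, and the sink is not in the cut. This contradicts the choice of the cut. ∎

## 6 Comparison of the bounds

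The degree relaxation informs all nodes of degree $\Delta$ first, and so grows at rate $\varphi$. The next lemma shows that an actual broadcast cannot avoid the nodes of smaller degree.

**Lemma 11.** *If $\Pr(D<\Delta-1)\ge\alpha'>0$, then $\rho\le\psi$ for some $\psi=\psi(\alpha',\Delta)<\varphi$.*

*Proof.* Consider the broadcast in the labelled tree used for (6), and let $m_t$ nodes be informed by time $t$. Expand $W$ over the uninformed children of these nodes. This gives $W\le\rho^{-t}\Delta m_t\max_{h\le t+1}W_h^*$. All moments of $W$ are finite, so $W_h^*\le2^{o(h)}$ almost surely, by the Borel–Cantelli lemma. As $W>0$, almost surely $m_t\ge\rho^{t-o(t)}$.

Call a node *deficient* if it has fewer than $\Delta-1$ children. There are at most $2^{\Delta k}$ possible subtrees with $k$ nodes that contain the root. If such a subtree is present, its nodes have at least $k$ children outside it. Following first and second children from each of these gives $k(2^r-1)$ nodes within distance $r$ of the subtree, with independent offspring numbers.

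The probability that fewer than $k$ of these nodes are deficient is at most $2^k(1-\alpha'/2)^{k(2^r-1)}$. This is at most $4^{-\Delta k}$ for a suitable $r=r(\alpha',\Delta)$. Almost surely, for all large $k$, every such subtree therefore has at least $k$ deficient nodes within distance $r$.

Apply this to the nodes informed by time $t-\Delta r$. For large $t$, at least $m_{t-\Delta r}\ge2^{-\Delta r}m_t$ deficient nodes are informed by time $t$. A deficient node makes no $(\Delta-1)$-th call, so for large $t$,

$$m_t\le1+\sum_{i=1}^{\Delta-2}m_{t-i}+(1-2^{-\Delta r})\,m_{t-\Delta+1}.$$

The positive characteristic root $\psi$ of this recurrence satisfies $1<\psi<\varphi$. Hence $m_t\le\psi^{t+o(t)}$, and $\rho\le\psi$. ∎

*Proof of Theorem 1.* The deterministic assertions are Proposition 4. By Lemma 6 and Propositions 7 and 10, whp

$$T-j_0<\lambda\le\tau\le T+1+2R\Delta.$$

This proves part 1.

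In part 2, $\Pr(D<\Delta-1)\ge3\alpha/\Delta$. By (8) and Lemma 11, whp $\lambda\ge(1-o(1))\log_\psi n$.

To estimate $\eta$, note that $n_i\ge\alpha n/2$ for $i\le\Delta-1$. By induction, (1) gives $\mu_t\ge\varphi^{t-\Delta}$ for $t\ge1$, as long as $\mu_{t-1}\le\alpha n/2$. Since $n_1=n_2=n-\sigma$, we also have $\mu_t\ge2\mu_{t-2}$ until $n-\sigma$ is reached. Thus $\eta\le\log_\varphi n+O_\alpha(1)$. By Lemma 3, whp $sp\le\log_\varphi n$. Part 2 follows because $\psi<\varphi$.

In part 3, whp all $n$ single-source instances are tame, and the probability in Proposition 10 permits a union bound over them. Here $\rho=\varphi$ and $P\ge1$, so $T\le\log_\varphi n+1\le\mathrm{fib}+5$. ∎

*Proof of Corollary 2.* The lower bound is $\mathrm{fib}\ge\log_\varphi n-4$. If $n\Delta$ is even, the upper bound is given by the proof of part 3. Otherwise, take such a graph on $n-1$ nodes and subdivide one edge. A broadcast needs that edge at most once, so the subdivision delays it by at most one step. One further step suffices to inform the new node, or to leave it if it is the source. ∎

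## 7 Concluding remarks

The bound $\lambda$ dominates the degree and distance bounds in all graphs. In random instances with degrees in $[3,\Delta]$, it determines the minimum broadcast time up to an additive constant. The sequential exact method of Ivanova et al. (2021), started at $\lambda$, therefore whp tests only a bounded number of deadlines. Started at $\max\{\eta,sp\}$, it tests $\Theta(\log n)$ deadlines in the instances of Theorem 1, part 2.

The results are asymptotic. The constant $C$ depends on $\Delta$ and has not been optimised, and no computational experiments have been made. For irregular degrees, the near-optimal broadcast uses a fixed point whose existence is proved non-constructively, so polynomial running time is claimed only for the bound.

It remains open whether the additive error stays bounded when nodes of degree 1 or 2 are allowed, and whether $C$ can be chosen independently of $\Delta$.
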